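# Secondary Spectrum Auctions with Drifting Bids: The Minimum Revenue Loss over a Noisy One-Bit Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palguna, Love and Pollak proposed spectrum auctions in which each user sends one bit per round over a binary symmetric channel with noiseless feedback. For bids that drift by random steps of size at most $\epsilon$, they gave a tracking heuristic and evaluated it by simulation. We determine how well any scheme can perform in their model. Users are non-strategic, and the number of users, the crossover probability and the step probability are fixed as $\epsilon\to0$. With $\ell=\ln(1/\epsilon)$, we prove that the least possible long-run gap between the highest bid and the revenue is $\epsilon(\ell/\gamma+\Theta(\ell^{1/3}))$, for an explicit constant $\gamma$. Every scheme whose transmitted bits are unbiased given the auctioneer's information, including exact posterior matching, has a strictly worse leading constant. Open-loop transmission attains the optimal leading constant, but its best second-order term lies between the orders $\sqrt\ell$ and $\sqrt{\ell\ln\ell}$.

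## I. Introduction

A user who bids for unused spectrum has to reach the auctioneer through a narrow and noisy control channel. Meanwhile, the value of the spectrum to that user changes with its traffic and its radio conditions. The auctioneer therefore sets prices from information that is both unreliable and slightly out of date.

Auctions with short noiseless messages are studied in [4]. Palguna, Love and Pollak [1] consider a clearing authority (CA) that receives one noisy bit per round from each user. For constant bids, they use posterior matching [2], [3] to bring the revenue arbitrarily close to the highest bid. For drifting bids, they keep the posterior from collapsing and subtract a fixed margin from its median. They give no guarantee or lower bound for this case, and they argue that open-loop codes are poorly suited to it.

Two other lines of work are close to this problem. Paes Leme *et al.* [5] price against a value that moves by at most $\epsilon$ per round, using only noiseless purchase decisions. For martingale values, the optimal loss is of order $\epsilon^{2/3}$ up to logarithms. They also show that noiseless threshold queries locate the value within $O(\epsilon)$, so a noiseless uplink in [1] would give a loss of $O(\epsilon)$. Separately, work on control over noisy channels [6]–[8] gives error exponents and stability conditions for sources that are revealed causally. To our knowledge, neither line of work determines the loss in the model of [1].

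The difficulty is that pricing errors are asymmetric. An ask slightly below the bid costs little, while an ask slightly above it loses the sale. The CA must therefore guard against a rare combination of events: the bid falls quickly, and channel errors hide the fall.

The central contribution of this paper is to find the cost of this protection. Let $p$ be the crossover probability and $q$ the probability that a bid moves in a given round. Put

$$D=(1-2p)\ln\frac{1-p}{p},\qquad D_0=-\ln\big(2\sqrt{p(1-p)}\big),\qquad \Lambda(\lambda)=\ln\Big(1-q+q\,\frac{\sinh\lambda}{\lambda}\Big).$$

Define $\gamma>\gamma_0>0$ by $\Lambda(\gamma)=D$ and $\Lambda(\gamma_0)=D_0$, and let $\ell=\ln(1/\epsilon)$. The following results hold for a fixed number of non-strategic users, with $0<p<1/2$ and $0<q\le1$ fixed, as $\epsilon\to0$.

**A lower bound for all schemes:** Every scheme loses at least $\epsilon(\ell/\gamma+c\ell^{1/3})$ per round in the long run, for a constant $c>0$. This holds even with an unlimited downlink (Section III).

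**The cost of matching:** A scheme whose bits are unbiased given the CA's information loses at least $(1-o(1))\epsilon\ell/\gamma_0$ (Section IV). This covers posterior matching with the exact posterior. The heuristic in [1] uses a surrogate posterior, so we claim only the general lower bound for it.

**Alarm auctioning:** An explicit scheme loses at most $\epsilon(\ell/\gamma+O(\ell^{1/3}))$, using the same two feedback bits per user as [1] (Section V).

**Open-loop auctioning:** If transmissions ignore the feedback, the least loss lies between $\epsilon(\ell/\gamma+c\sqrt\ell)$ and $\epsilon(\ell/\gamma+O(\sqrt{\ell\ln\ell}))$ (Section VI).

Several ingredients are borrowed. Repeating one symbol to signal an emergency is the red-alert code of [9], where it is credited to Kudryashov, and $D_0$ is the red-alert exponent of our channel. Optimizing over the unknown start of an alarm follows Page [10]. Our changes of measure resemble those used in quickest detection [11]. The cube root comes from maximizing a random walk minus a parabola, as in Chernoff [12].

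## II. System set-up

### A. Auction and bid-drift model

We use the model of [1]. There are $N\ge1$ users with independent bids $B_i(t)$, each initially uniform on $[0,1]$. In every round, with probability $q$, a bid receives an independent increment uniform on $[-\epsilon,\epsilon]$ and is clipped to $[0,1]$.

In round $t$, user $i$ sends a bit $x_{it}$, and the CA receives $y_{it}$. Bits are flipped independently with probability $p$. The CA then names a winner $i_t$ and an ask $a_t\ge0$. The winner accepts exactly when $a_t\le B_{i_t}(t)$. As in [1], the CA does not see these decisions while the auction runs. The loss is

$$L_t=\mathbf E\Big[\max_iB_i(t)-a_t\mathbf 1\{a_t\le B_{i_t}(t)\}\Big],\qquad L=\limsup_{n\to\infty}\frac1n\sum_{t\le n}L_t .$$

In a general *scheme*, $x_{it}$ may depend on user $i$'s bids up to round $t$, all bits received by the CA before round $t$, a public random seed and a private seed. The winner and the ask may depend on the public seed and all bits received up to round $t$. The scheme may depend on $N,p,q,\epsilon$.

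A scheme is *matched* if every $x_{it}$ is a fair bit conditionally on the CA's information before round $t$. It is *open-loop* if the transmitted bits do not depend on the received bits.

### B. Definitions and preliminaries

Constants depend only on $N,p,q$, and $\epsilon$ is always sufficiently small. We drop the user index when possible and measure prices in units of $\epsilon$:

$$V_t=B(t)/\epsilon\in[0,M],\qquad M=1/\epsilon,\qquad A_t=a_t/\epsilon .$$

The steps $\xi_s\in[-1,1]$ of $V$, before clipping, are i.i.d. and symmetric, with $\mathbf Ee^{\lambda\xi_s}=e^{\Lambda(\lambda)}$.

Let $\beta=\ln\frac{1-p}p$. Set $Z_s=-\beta$ if the user's bit is flipped in round $s$, and $Z_s=\beta$ otherwise. Then

$$\mathbf EZ_s=D,\qquad \mathbf Ee^{-Z_s}=1,\qquad \mathbf Ee^{-Z_s/2}=e^{-D_0}.\tag{1}$$

Jensen's inequality gives $D>2D_0$, so indeed $\gamma>\gamma_0$.

For a given round $t$, let $\sum^{(T)}$ denote summation over $t-T<s\le t$. Define the centered sums

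$$S_T=\sum\nolimits^{(T)}\xi_s,\qquad U_T=\sum\nolimits^{(T)}(Z_s-D),\qquad F_T=S_T-U_T/\gamma .$$

Finally, put

$$v=\Lambda'(\gamma)\in(0,1),\qquad T_*=\frac{\ell}{\gamma v},\qquad T_0=\lceil T_*\rceil,\qquad H=\lceil\ell^3\rceil .$$

Informally, a fall at speed $v$ for $T$ rounds has probability about $e^{TD-\gamma vT}$, and the channel hides it with probability about $e^{-TD}$. The product equals $\epsilon$ when $T=T_*$, at which point the bid has fallen by $\ell/\gamma$.

**Lemma 1.**

(a) *For $a\le b$, $\mathbf P\{a\le V_t\le b\}\le(b-a+2)\epsilon$.*

(b) *For $x>0$ and either sign, conditionally on the bids up to round $t-n$,*
$$\mathbf P\Big\{\max_{T\le n}\pm(V_t-V_{t-T})\ge x\Big\}\le e^{-x^2/(2n)}.$$

(c) *Fix $\lambda>0$. If $T=\Theta(\ell)$ and $h-T\Lambda'(\lambda)=o(\ell)$, then*
$$\ln\mathbf P\{S_T\le-h\}\ge T\Lambda(\lambda)-\lambda h-O\big((h-T\Lambda'(\lambda))^2/\ell+\ln\ell\big).$$

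*Proof.* (a) It suffices to show that $|\mathbf P\{V_t\le x\}-\epsilon x|\le\epsilon$ for $x\in[-1,M+1]$. This is clear for $t=1$ and for $x\notin[0,M)$. For $x\in[0,M)$, we have $\mathbf P\{V_{t+1}\le x\}=\mathbf P\{V_t\le x-\xi_{t+1}\}$. The claim follows by induction, since $\mathbf E\xi_{t+1}=0$.

(b) Looking back to the last visit to $0$, if there is one, gives $V_t-V_{t-T}\le\max_{0\le T'\le T}S_{T'}$. Apply Hoeffding's maximal inequality. The other sign is symmetric.

(c) Tilt the law of $-\xi_s$ with the parameter $\lambda'$ for which $\Lambda'(\lambda')=h/T$. For a large constant $K$, the Berry–Esseen theorem shows that $-S_T\in[h,h+K]$ has tilted probability $\Omega(T^{-1/2})$. Hence $\ln\mathbf P\{S_T\le-h\}\ge-T\Lambda^*(h/T)-O(\ln\ell)$, where $\Lambda^*$ is the Legendre transform. Now expand $\Lambda^*$ to second order at $\Lambda'(\lambda)$, where its derivative is $\lambda$. ∎

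## III. Lower bound for all auction schemes

Fix $t>H$. We may assume $L_t\le\epsilon\ell^2$, since all our lower bounds on $L_t$ hold otherwise. We say that a statement holds *typically* if it fails with probability $O(\ell^{-3})$.

Let $\mathcal E$ be the event that, in round $t-H$, the scaled bids are at distance at least $2M\ell^{-3}$ from $0$, from $M$ and from each other. By Lemma 1(a), $\mathcal E$ is typical. Let $i^\circ$ be the highest bidder in that round.

On $\mathcal E$, whatever the next $H$ steps are, no clipping occurs and $i^\circ$ remains the highest bidder. A rejection or a wrong winner then loses at least $\ell^{-3}$. Therefore

$$\mathbf P\big(\mathcal E\cap\{i_t\ne i^\circ\text{ or the ask is rejected}\}\big)\le\epsilon\ell^5.\tag{2}$$

In this section, unindexed variables refer to user $i^\circ$. Its last $H$ steps and noise variables are independent of the past. Since the loss is nonnegative, (2) gives the following rule:

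$$\text{if typically }V_t-A_t\ge Y,\text{ where }|Y|=O(\ell),\text{ then }L_t\ge\epsilon(\mathbf EY-o(1)).\tag{3}$$

### A. Hidden falls of the bid

It suffices to treat deterministic schemes, since we can fix the seeds and then average. For $T\le H$ and $\omega\in[-1,1]^T$, let $x_s(\omega)$ be the bit that the user would send in round $s$ if its last $T$ steps were $\omega$, with all received bits held fixed. This replacement multiplies the likelihood of the received bits by

$$r(\omega)=\exp\Big(-\sum_{s:\,x_s(\omega)\ne x_s}Z_s\Big).$$

Let $P_T$ be the law of $T$ steps, and define

$$\Phi_T=\int\mathbf 1\Big\{V_{t-T}+\sum_s\omega_s<A_t\Big\}\,r(\omega)\,P_T(d\omega).$$

The winner and the ask depend only on the received bits. Hence

$$\mathbf E[\Phi_T;\ \mathcal E,\ i_t=i^\circ]=\mathbf P\{\mathcal E,\ i_t=i^\circ,\ V_t<A_t\}.$$

By (2) and Markov's inequality, for each fixed $T$, typically

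$$\Phi_T\le\epsilon\ell^8.\tag{4}$$

For an integer $0\le h<T$, let $Q_h$ be $P_T$ conditioned on $\sum_s\omega_s\le-h$. Let $\alpha_h$ be the $Q_h$-average number of the last $T$ rounds in which $x_s(\omega)=x_s$.

**Lemma 2.** *There is a constant $K$ with the following property. Fix $T=T_0+k$ with $0\le k\le\ell^{2/3}$, and fix $0\le g\le\sqrt\ell$. Put*
$$\rho=K(k^2/\ell+\ell^{1/5}),\qquad h=\big\lfloor(\ell-U_T+2D_0g-\rho)/\gamma\big\rfloor .$$
*Then typically, $\alpha_h\ge g$ implies*
$$V_t-A_t\ge\ell/\gamma+F_T+(2D_0g-\rho)/\gamma-1 .$$

*Proof.* For fixed $\omega$, the event $x_s(\omega)=x_s$ is determined before $Z_s$ is drawn. By (1),

$$\exp\sum\nolimits^{(T)}\mathbf 1\{x_s(\omega)=x_s\}(D_0-Z_s/2)$$

has mean one. So typically its $Q_h$-average is at most $\ell^4$, simultaneously for all integers $0\le h<T$. Jensen's inequality then gives

$$\int\sum\nolimits^{(T)}\mathbf 1\{x_s(\omega)=x_s\}Z_s\;Q_h(d\omega)\ge2D_0\alpha_h-8\ln\ell.\tag{5}$$

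Typically $|U_T|\le\ell^{3/5}$, so the $h$ in the statement satisfies $|h-vT|=O(k+\ell^{3/5})$.

Suppose that $\alpha_h\ge g$ and $A_t>V_{t-T}-h$. Restrict the integral defining $\Phi_T$ to $\sum_s\omega_s\le-h$. Jensen's inequality, (5) and Lemma 1(c) give

$$\begin{aligned}\ln\Phi_T&\ge\ln\mathbf P\{S_T\le-h\}-TD-U_T+2D_0g-8\ln\ell\\&\ge-\ell+\rho-O(k^2/\ell+\ell^{1/5}).\end{aligned}\tag{6}$$

For small $\epsilon$, the implied constant does not depend on $K$. For large $K$, this contradicts (4). Thus $A_t\le V_{t-T}-h$. Since $V_t-V_{t-T}=S_T$ on $\mathcal E$, the lemma follows. ∎

### B. The cube-root term

**Proposition 1.** *There is $c>0$ such that every scheme has $L_t\ge\epsilon(\ell/\gamma+c\ell^{1/3})$ for all $t>H$.*

*Proof.* Apply Lemma 2 with $g=0$ to both $T_0$ and $T_0+k$. By the central limit theorem, there is $c_1>0$ such that, for large $k$,

$$\mathbf E\max\{F_{T_0},F_{T_0+k}\}=\mathbf E(F_{T_0+k}-F_{T_0})^+\ge c_1\sqrt k .$$

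By (3),

$$L_t/\epsilon\ge\ell/\gamma+c_1\sqrt k-O(k^2/\ell+\ell^{1/5}).$$

Take $k=\lfloor c'\ell^{2/3}\rfloor$ with $c'>0$ small. ∎

## IV. Lower bound for matched auctioning

In a matched scheme the received bits are fair coins, and a falling bid is easier to hide among them.

**Proposition 2.** *Every matched scheme has $L_t\ge\epsilon(\ell/\gamma_0-O(\ell^{2/3}))$ for all $t>H$.*

*Proof.* Fix the public seed but keep the private seeds random. We again assume $L_t\le\epsilon\ell^2$, so (2) and (3) hold. Put

$$T=\Big\lfloor\frac{\ell-\ell^{2/3}}{\gamma_0\Lambda'(\gamma_0)}\Big\rfloor,\qquad h=T\Lambda'(\gamma_0).$$

Fix any user $i$. Let $\omega$ now denote its private seed together with its initial bid and all its steps. Let $\pi_s$ be the CA's posterior for $\omega$ after round $s$, and let $W$ be the channel law. Given the received bits, the joint posterior is a product over users. Because the scheme is matched, $y_s$ is a fair bit given the CA's past. Therefore

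$$\pi_s(d\omega)=2W(y_s\mid x_s(\omega))\,\pi_{s-1}(d\omega).$$

Let $I=[2M\ell^{-3},M-2M\ell^{-3}]$. Let $\nu$ be the least number with

$$\pi_{t-T}\{V_{t-T}\in I,\ V_{t-T}\le\nu\}\ge\ell^{-3},$$

or $\nu=\infty$ if there is none. Then $\mathbf P\{V_{t-T}\in I,\ V_{t-T}<\nu\}\le\ell^{-3}$, so typically $\nu\le V_{t-T}$.

For finite $\nu$, let $Q$ be $\pi_{t-T}$ conditioned on

$$\mathcal A=\{V_{t-T}\in I,\ V_{t-T}\le\nu,\ S_T\le-h\}.$$

Under $\pi_{t-T}$, the last $T$ steps have their prior law and are independent of $V_{t-T}$. By Jensen's inequality,

$$\pi_t(\mathcal A)\ge\ell^{-3}\,\mathbf P\{S_T\le-h\}\,\exp\sum\nolimits^{(T)}\int\ln\big(2W(y_s\mid x_s(\omega))\big)\,Q(d\omega).$$

Each summand is bounded and has conditional mean $-D_0$ given the CA's past. By Azuma's inequality, the sum is typically at least $-TD_0-\ell^{3/5}$. Lemma 1(c) with $\lambda=\gamma_0$ then gives $\pi_t(\mathcal A)\ge\epsilon\exp(\ell^{2/3}/2)$.

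If also $i_t=i$ and $A_t>\nu-h$, then every trajectory in $\mathcal A$ rejects the ask and causes a loss of at least $\ell^{-3}$. The CA's conditional expected loss then exceeds $\epsilon\ell^5$. By Markov's inequality, this has probability at most $\ell^{-3}$.

Applying this to each of the $N$ users and using (2), we find that typically $V_t-A_t\ge h+S_T$ for user $i^\circ$. Now apply (3). ∎

The ratio $\gamma/\gamma_0$ tends to $2$ as $p\to1/2$. Table I gives some values. The entries $p=0.05$ and $q=0.02$ occur in the simulations of [1].

**Table I. Optimal and matched constants**

| $p$ | $q$ | $\gamma$ | $\gamma_0$ | $\gamma/\gamma_0$ |
|---|---|---|---|---|
| 0.05 | 0.02 | 9.43 | 6.79 | 1.39 |
| 0.10 | 0.02 | 8.29 | 6.03 | 1.38 |
| 0.05 | 1 | 4.94 | 2.41 | 2.05 |
| 0.10 | 1 | 3.78 | 1.84 | 2.06 |

## V. Alarm auction scheme

Each user maintains a *floor* $f_s\le M$ that normally lies a little below its bid. The user mostly sends zeros, and sends ones while its bid is under the floor. Received zeros are then strong evidence against a recent fall. All users run the same procedure.

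### A. Ask price computation

We describe the ask for a general floor, because Section VI uses it again. A fixed set of rounds may be *reserved* for other signaling. The *alarm rule* requires the user to send $1$ in every unreserved round with $V_s<f_s$. It may also send $1$ at other times.

By round $s$, the CA holds an estimate $\hat f_s$ of the floor. We assume either that $\hat f_s=f_s$, or that $\hat f_s-f_s$ depends only on the bids and the noise in reserved rounds and satisfies

$$\mathbf E\big[e^{2\gamma|\hat f_s-f_s|}\bigm|\text{bids}\big]\le2.\tag{7}$$

The function $\psi(u)=u(\Lambda(1/u)-D)$ has $\psi(1/\gamma)=0$ and $\psi'(1/\gamma)=-\gamma v$. Choose $K_1>0$ such that $\psi(1/\gamma+\eta)\le-\gamma v\eta+K_1\eta^2$ for $|\eta|\le1/(2\gamma)$. Set

$$\kappa=\min\Big\{\frac1{2\gamma},\frac{\gamma v}{2K_1}\Big\},\quad \eta_T=\kappa\,\frac{T-T_*}{T+T_*},\quad u_T=\frac1\gamma+\eta_T,\quad \Pi(T)=\frac{(T-T_*)^2}{T+T_*}.$$

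With $c_0=\gamma v\kappa/6$, these choices give

$$u_T\ell+T\psi(u_T)\le\ell/\gamma-\gamma v\kappa\Pi(T)+K_1\kappa^2\Pi(T)\le\ell/\gamma-3c_0\Pi(T).\tag{8}$$

Let $z_s=(2y_s-1)\beta$ in unreserved rounds and $z_s=0$ in reserved rounds. For $t>H$, the CA computes for each user the offer

$$\widetilde A_t=\min_{0\le T\le H}\Big\{\hat f_{t-T}-u_T\Big[\ell+4\ln\ell+T\Lambda(1/u_T)+\sum\nolimits^{(T)}z_s\Big]\Big\}.\tag{9}$$

The user with the largest offer wins, at the ask $\epsilon\max\{\widetilde A_t,0\}$. Asks in any finite initial period do not affect $L$. An offer depends only on the bits received from that user, so the echo bit and the winner bit of [1] suffice on the downlink.

Let $b_T$ count the rounds among the last $T$ that are reserved or have $x_s=1$. The cost of maintaining the floor is measured by

$$\Xi=\max_{0\le T\le H}\Big(V_{t-T}-f_{t-T}+\frac{3\beta}{\gamma}\,b_T-c_0\Pi(T)\Big)^+.$$

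**Lemma 3.** *Let $Y_T$, $0\le T\le H$, be random variables. Let $R_n$ be the maximum of $Y_T^+$ over $n\le|T-T_0|/\lceil\ell^{2/3}\rceil<n+1$. If $\mathbf ER_n^6=O((n+1)^3\ell^2)$ uniformly in $n\ge0$, then for every fixed $c>0$,*
$$\mathbf E\max_T(Y_T-c\Pi(T))^+=O(\ell^{1/3}).$$

*Proof.* The range $n=0$ contributes $O(\ell^{1/3})$. On the range $n\ge1$, we have $\Pi(T)=\Omega(n\ell^{1/3})$. Since $(R-a)^+\le R^6/a^5$ for $a>0$, this range contributes $O(\ell^{1/3}/n^2)$. Sum over $n$. ∎

**Lemma 4.** *If $\mathbf P\{V_s<f_s\text{ for all }t-H\le s\le t\}\le\epsilon$, then*
$$L_t\le\epsilon\big(\ell/\gamma+O(\ell^{1/3}+\mathbf E\Xi)\big).$$

*Proof.* We first bound the probability that an offer exceeds the bid. Suppose that $t-T$, with $T\le H$, is the last round up to $t$ in which $V\ge f$. In all later rounds $V_s<f_s\le M$, so there is no clipping at $M$ and $V_t\ge f_{t-T}+S_T$. By the alarm rule, $z_s=Z_s$ in the later unreserved rounds. Hence $\widetilde A_t>V_t$ implies

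$$\frac{\hat f_{t-T}-f_{t-T}-S_T}{u_T}-T\Lambda(1/u_T)-\sum\nolimits^{(T)}Z_s\mathbf 1\{s\text{ unreserved}\}>\ell+4\ln\ell .$$

For each fixed $T$, the exponential of the left side has unconditional mean at most $2$. This follows from (1), (7) and $1/u_T\le2\gamma$. Markov's inequality and a sum over $T$ give

$$\mathbf P\{\widetilde A_t>V_t\}\le\epsilon+2(H+1)\epsilon\ell^{-4}\le2\epsilon.\tag{10}$$

Next we bound the margin. For $T\le H$,

$$\sum\nolimits^{(T)}z_s\le-TD-U_T+2\beta b_T,\qquad V_t-V_{t-T}\le S_T+2H\mathbf 1\{V_t\le H\},$$

$$|\eta_TU_T|\le c_0\Pi(T)+\frac{\kappa^2U_T^2}{4c_0(T+T_*)} .$$

Substitute these bounds and (8) into (9), and use $u_T\le3/(2\gamma)$. We obtain $V_t-\widetilde A_t\le\ell/\gamma+F_{T_0}+R$, where

$$\begin{aligned}R={}&\Xi+\max_T\big(F_T-F_{T_0}-c_0\Pi(T)\big)^++\max_T\frac{\kappa^2U_T^2}{4c_0(T+T_*)}\\&+\max_T|\hat f_{t-T}-f_{t-T}|+2H\mathbf 1\{V_t\le H\}+\frac{6\ln\ell}{\gamma}.\end{aligned}$$

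The second term has mean $O(\ell^{1/3})$, by Hoeffding's maximal inequality and Lemma 3. The third and fourth are maxima of $H+1$ variables with uniformly exponential tails, so their means are $O(\ln\ell)$. The fifth has mean $o(1)$ by Lemma 1(a). Thus $\mathbf ER=\mathbf E\Xi+O(\ell^{1/3})$.

If no offer exceeds its user's bid, the winner accepts and pays at least the offer computed for the highest bidder $i^*$. The other case contributes $O(\epsilon)$ by (10). Therefore

$$L_t\le\epsilon\big(\ell/\gamma+\mathbf EF_{i^*,T_0}+N\,\mathbf ER+O(1)\big).$$

By Lemma 1(a), $i^*$ was already the highest bidder in round $t-T_0$, except with probability $O(\epsilon\ell)$. The identity of that earlier bidder is independent of the centered variables $F_{i,T_0}$, which are $O(\ell)$. Hence $\mathbf EF_{i^*,T_0}=O(\epsilon\ell^2)$. ∎

### B. Floor update step

We need a floor that stays within about $\ell^{1/3}$ of the bid, while the user sends only $O(1)$ ones per $\ell^{2/3}$ rounds on average. Protecting every update with a repetition code of length $\ln\ell$ would exceed this budget. We therefore try short codes first, and use longer ones only when the bid gets closer to the floor.

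Let $w$ be the least power of $4$ with $w\ge\ell^{1/3}$, and let $J=\frac32\log_2w$. For $1\le j\le J$, the *level-$j$ checkpoints* are the odd multiples of $2^{-j}w^2$. Each begins a *slot* of $k_j=j\lceil(\ln100)/D_0\rceil$ rounds. The checkpoints are distinct multiples of $\sqrt w$ and $k_J=o(\sqrt w)$, so the slots are disjoint.

Start with $f_1=M$, and write $G_s=V_s-f_s$.

- At a level-$j$ checkpoint, the user makes a *request* if $G_s<r_j$, where $r_j=(1+1/j)w$. It then sends $1$ throughout the slot.
- In all other rounds, the user sends $1$ exactly when $G_s<0$.
- After each round, the floor rises by $1/w$. After a slot in which at least half the received bits are $1$, it also drops by $2w$.

Both sides can compute the floor from the received bits, and no rounds are reserved. In (9) we use $\min\{f_s,M\}$. This preserves the alarm rule and does not change $G_s^+$.

### C. Asymptotic optimality

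**Lemma 5.** *For all sufficiently large $t$, this floor satisfies the hypothesis of Lemma 4, and $\mathbf E\Xi=O(\ell^{1/3})$.*

The proof is given in the Appendix.

**Proposition 3.** *Alarm auctioning has $L\le\epsilon(\ell/\gamma+O(\ell^{1/3}))$. Consequently, the infimum of $L$ over all schemes is*
$$\epsilon\Big(\frac{\ell}{\gamma}+\Theta(\ell^{1/3})\Big).$$

*Proof.* Combine Lemmas 4 and 5 with Proposition 1. ∎

## VI. Open-loop auctioning

In this section the transmitted bits ignore the feedback. The downlink only conveys the outcome and the price, as in the unmatched auction of [1].

**Proposition 4.** *There are constants $c,C>0$ such that the infimum of $L$ over open-loop schemes lies between $\epsilon(\ell/\gamma+c\sqrt\ell)$ and $\epsilon(\ell/\gamma+C\sqrt{\ell\ln\ell})$.*

### A. Proof of the upper bound

Take powers of two $\tau_j=2^{-j}\tau_0$, for $0\le j\le J'$, with $\tau_0\in[\ell^{3/2},2\ell^{3/2})$ and $\tau_{J'}\in[\ell,2\ell)$. Put $w_j=\lceil5\sqrt{\tau_j\ln\ell}\,\rceil$.

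The level-$j$ *epochs* are the intervals $(k\tau_j,(k+1)\tau_j]$. For a round $s$ in such an epoch, let $s_j=(k-1)\tau_j$ and $m_j=\lfloor V_{s_j}\rfloor-w_j$. Then $s-s_j\le2\tau_j$ and $s_0\le s_1\le\dots\le s_{J'}$.

Set $d_0=m_0$. For $j\ge1$, let $d_j$ be $m_j-\sum_{i<j}d_i$ clipped to $[0,2w_{j-1}]$. The floor is $f_s=\sum_jd_j$. It satisfies $m_0\le f_s\le\max_jm_j\le M$.

*Transmitting the floor.* The integer $d_j$ is constant on a level-$j$ epoch and is known to the user in round $s_j$. The user sends it during the preceding level-$j$ epoch.

By the random coding bound with expurgation [13, Ch. 5], one of $m\ge2$ messages can be sent without feedback, with maximal error probability $\delta$, in $O(\ln(m/\delta))$ channel uses. We use length $n_0=O(\ell)$ and error probability $\epsilon^2$ at level $0$. At level $j\ge1$, we use length $n_j=O(w_{j-1})$ and error probability $e^{-5\gamma w_{j-1}}$.

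In each level-$J'$ epoch, we reserve $\lceil n_j\tau_{J'}/\tau_j\rceil$ rounds for level $j$. Summing a geometric series gives $O(\sqrt{\ell\ln\ell})$ reserved rounds per such epoch.

A level-$0$ error affects (9) with probability at most $\epsilon$. At a cost of $O(\epsilon)$ in $L_t$, we may therefore assume that the CA knows $d_0$. The other levels use disjoint rounds, so the left side of (7) is at most $\prod_{j\ge1}(1+e^{-\gamma w_{j-1}})\le2$.

*Accuracy of the floor.* By Lemma 1(b), with conditional probability at least $1-\ell^{-5}$ given the bids up to round $s-2\tau_0$, we have $|V_s-V_{s_j}|\le w_j-1$ for all $j$. In that case $V_s-2w_j\le m_j\le V_s$. By induction, no $d_j$ is clipped from above, so $f_s=\max_jm_j$ and

$$0\le V_s-f_s\le2w_{J'}.$$

Applying this to $\lceil\ell\rceil$ rounds spaced $2\tau_0$ apart verifies the hypothesis of Lemma 4.

We always have $V_s-f_s\le V_s-m_0\le O(\ell^{3/2})$. Hence the maximum of $(V_s-f_s)^+$ over $t-H\le s\le t$ has mean $O(\sqrt{\ell\ln\ell})$. In unreserved rounds the user sends $1$ only when $V_s<f_s$, which happens $o(1)$ times in this window on average.

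The reserved rounds contribute $O(\sqrt{\ell\ln\ell})$ to $b_T$ when $T\le3T_*$. For $T>3T_*$ they contribute $o(T)$, which is absorbed because $\Pi(T)\ge T/3$. Thus $\mathbf E\Xi=O(\sqrt{\ell\ln\ell})$, and Lemma 4 applies. ∎

### B. Proof of the lower bound

If ordinary bid paths produce very different bit strings, a falling path cannot disagree with all of them. If they produce similar strings, ordinary fluctuations of size $\sqrt\ell$ go unnoticed. We show that both cases are costly.

Fix all seeds. By the central limit theorem, there is $c_2>0$ with $\mathbf P\{S_{T_0}\le-c_2\sqrt\ell\}\ge1/3$. Put $g=\min\{1,c_2\gamma/(4\beta)\}\sqrt\ell$.

For $s>H$, take the highest bidder in round $s$ and draw two independent continuations of its bid for $T_0$ rounds. Let $\delta(s)$ be the probability that the two transmitted strings differ in at least $2g$ places. In both cases below, this bidder is typically the user $i^\circ$ of Section III.

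*Case 1: $\delta(s)\ge1/16$.* Take $t=s+T_0$, and use Lemma 2 with $k=0$. Condition on the bids up to round $s$ and on all channel noise. Then $h$ is fixed, and $\alpha_h$ depends only on the true continuation.

If two strings differ in $2g$ places, any third string has at least $2g$ agreements with the two combined. Hence $\mathbf P\{\alpha_h\ge g\}\ge\delta(s)/2-o(1)$. Apply Lemma 2 with our $g$ on this event, and with $g=0$ elsewhere. By (3),

$$L_t\ge\epsilon\big(\ell/\gamma+\Omega(\sqrt\ell)\big).$$

*Case 2: $\delta(s)<1/16$.* Take $t=s+2T_0$. Consider step sequences for rounds $s+1,\dots,s+T_0$. Let $\mathcal C$ consist of those whose sum is at most $-c_2\sqrt\ell$ and whose string differs from the true one in fewer than $2g$ places.

By Markov's inequality, with probability at least $3/4$ we have $P_{T_0}(\mathcal C)\ge1/3-1/4=1/12$. The true steps in these rounds have a nonnegative sum with probability at least $1/2$. Both events therefore hold with probability at least $1/4$.

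On their intersection, put $h=\lfloor(\ell-U_{T_0}-2\beta g-\rho)/\gamma\rfloor$ with $\rho=K\ell^{1/5}$, and suppose that

$$A_t>V_{t-T_0}-c_2\sqrt\ell-h .$$

Restrict the integral defining $\Phi_{2T_0}$ to sequences whose first half lies in $\mathcal C$ and whose second half has sum at most $-h$. The first half contributes a factor of at least $e^{-2\beta g}/12$. The set $\mathcal C$ is determined before the second half begins, so the proof of (5) applies to the second half. As in (6), typically

$$\begin{aligned}\ln\Phi_{2T_0}&\ge-2\beta g+\ln\mathbf P\{S_{T_0}\le-h\}-T_0D-U_{T_0}-O(\ln\ell)\\&\ge-\ell+\rho-O(\ell^{1/5}).\end{aligned}$$

For large $K$, this contradicts (4). So with probability at least $1/4-o(1)$,

$$V_t-A_t\ge\ell/\gamma+F_{T_0}+\tfrac12c_2\sqrt\ell-O(\ell^{1/5}).$$

Using Lemma 2 with $g=0$ elsewhere, (3) again gives $L_t\ge\epsilon(\ell/\gamma+\Omega(\sqrt\ell))$.

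Thus for every $s>H$, one of $L_{s+T_0}$ and $L_{s+2T_0}$ exceeds $\epsilon\ell/\gamma$ by $\Omega(\epsilon\sqrt\ell)$. The other is at least $\epsilon\ell/\gamma$ by Proposition 1. Add the two bounds, and average over the seeds and over $s$. ∎

## VII. Conclusion

For the drifting-bid model of [1], we have found the leading term of the minimum revenue loss and the order of the next term. For small enough $\epsilon$, a suitable open-loop scheme earns more than every matched scheme. Feedback gives a further gain only in the second-order term.

These results are asymptotic, and the constants in our error terms are large. We do not claim that alarm auctioning outperforms the tuned heuristic of [1] at the step sizes simulated there. The constant multiplying $\ell^{1/3}$, the factor $\sqrt{\ln\ell}$ in the open-loop bounds, and the case of strategic users are not settled here.

## VIII. Appendix

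### A. Proof of Lemma 5

All rounds considered are sufficiently late, depending on $\epsilon$. The gap $G$ falls by at most $2$ per round. In a slot without a request, $G$ therefore stays positive and only zeros are sent.

Call a slot *bad* if at least half of its bits are flipped. A slot that is not bad causes a drop exactly when it carries a request. Slots are bad independently, and by Chernoff's bound a level-$j$ slot is bad with probability at most $e^{-D_0k_j}\le100^{-j}$.

*Step 1: the bid is rarely below the floor.* Level-$J$ checkpoints are $2\sqrt w$ rounds apart. Suppose that the run of consecutive level-$J$ requests ending at a given checkpoint has length exactly $k\ge4$.

At the level-$J$ checkpoint preceding the run, $G\ge r_J$. From there to the end of the run, $G$ loses at most $4k\sqrt w$, gains $2w$ per drop, and ends below $r_J$. So there are at most $2k/\sqrt w\le k/4$ drops. If the run goes back to the start of the auction, the bound $k/4$ still holds, because $G_1\ge-M$ and we may assume $k\ge M$.

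Hence at least $k-1-k/4\ge k/2$ slots of the run are bad. This has probability at most $2^k100^{-k/2}=5^{-k}$. Summing, a run of length at least $k\ge4$ has probability at most $e^{-k}$.

If $G_s<0$, then $G<w<r_J$ during the preceding $w/2$ rounds. Therefore

$$\mathbf P\{G_s<0\}\le e^{-\sqrt w/4}.\tag{11}$$

Likewise, $G<0$ throughout $[t-H,t]$ has probability at most $e^{-\lfloor H/(2\sqrt w)\rfloor}\le\epsilon$. This gives the hypothesis of Lemma 4.

*Step 2: requests are rare.* Let $s$ be a level-$j$ checkpoint with $j\ge10$, and let $s'$ be the preceding level-$(j-1)$ checkpoint. Then $s-s'\le3\cdot2^{-j}w^2$.

Suppose that $G_{s'}\ge0$ and the slot at $s'$ is not bad. Either $G_{s'}\ge r_{j-1}$, or that slot causes a drop of $2w\ge r_{j-1}$. In both cases,

$$G_s\ge r_{j-1}+V_s-V_{s'}-3\cdot2^{-j}w .$$

We have $r_{j-1}-r_j\ge w/j^2$ and $3\cdot2^{-j}\le1/(2j^2)$. A request at $s$ therefore needs $V_s-V_{s'}\le-w/(2j^2)$. By (11) and Lemma 1(b), the probability of a request at $s$ is at most

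$$P_j=e^{-\sqrt w/4}+100^{-(j-1)}+\exp\big(-2^j/(24j^4)\big).$$

Set $P_j=1$ for $j<10$. Any $w^2$ consecutive rounds contain $2^{j-1}$ level-$j$ checkpoints. The expected number of request rounds among them is thus $O\big(\sum_{j\le J}2^jjP_j\big)=O(1)$.

*Step 3: the gap is rarely large.* Let $s'$ be the last checkpoint up to round $s$ with a request, or $s'=1$ if there is none. Then $G_{s'}<2w$, and every drop after the slot at $s'$ comes from a bad slot. If $(n-1)w^2\le s-s'<nw^2$, it follows that

$$G_s/w\le5-n+Y_n+2C_n .$$

Here $Y_n$ is the maximum of $(V_s-V_{s-T})/w$ over $T\le\min\{nw^2,s-1\}$, and $C_n$ counts the bad slots that begin in the last $nw^2$ rounds.

Since $\sum_j2^{j-1}100^{-j}\le1/98$, we have $\mathbf Ee^{C_n}\le e^{n/50}$. The event $G_s>(5+x)w$ requires $Y_n>(n+x)/2$ or $C_n>(n+x)/4$ for some $n\ge1$. For $x\ge0$, Lemma 1(b) and Markov's inequality give

$$\mathbf P\{G_s>(5+x)w\}\le\sum_{n\ge1}\Big(e^{-(n+x)/8}+e^{n/50-(n+x)/4}\Big)=O(e^{-x/8}).$$

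For $s-w^2\le s''\le s$, we also have $G_{s''}\le G_s+V_{s''}-V_s+w$. By Lemma 1(b), the maximum of $G^+$ over any $w^2$ consecutive rounds therefore has sixth moment $O(w^6)=O(\ell^2)$.

*Step 4: bounding $\Xi$.* Split the penalty $c_0\Pi(T)$ into two halves. By Step 3 and Lemma 3,

$$\mathbf E\max_T\big(G_{t-T}^+-c_0\Pi(T)/2\big)^+=O(\ell^{1/3}).$$

It remains to bound the contribution of $b_T$. By (11), rounds with $G<0$ contribute $o(1)$ to $\mathbf Eb_H$. By Step 2, the number of request rounds among the last $3T_*$ has mean $O(\ell/w^2)=O(\ell^{1/3})$.

For $T>3T_*$, the slots occupy at most $k_J(T/\sqrt w+2)=o(T)$ of the last $T$ rounds. The second half of the penalty absorbs this, since $\Pi(T)\ge T/3$. Hence $\mathbf E\Xi=O(\ell^{1/3})$. ∎
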